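# Exact Convergence Rates of Penalized Least Squares Estimation for Positive and Monotone Smoothing Splines at Zeros and Flat Parts

Claude

*Autonomous unpublished manuscript*

## 1 The Model

Suppose that

$$y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\cdots,n,\tag{1}$$

where $x_i=i/n$, the errors are independent $N(0,\sigma^2)$, and $f_0$ is known to be nonnegative ($k=0$) or nondecreasing ($k=1$) on $[0,1]$. The constraint $f^{(k)}\ge0$ is commonly removed by a link function $\Phi\ge0$, by writing

$$f(x)=\Phi(g(x))\quad(k=0),\qquad f(x)=\mu+\int_0^x\Phi(g(s))\,ds\quad(k=1).\tag{2}$$

The unknowns $\mu\in\mathbb R$ and $g\in W_2^m[0,1]$, with integer $m\ge1$, are estimated by minimizing the penalized least squares (PLS)

$$l_{n\lambda}(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda J(f),\qquad J(f)=\int_0^1(g^{(m)})^2.\tag{3}$$

For $\Phi=\exp$ and $k=m=1$ this is the increasing spline of Ramsay (1998). Both models in (2) are smoothing spline nonlinear nonparametric regression models in the sense of Ke and Wang (2004a). The square and exponential links were used for densities by Good and Gaskins (1971) and Silverman (1982).

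Cox and O'Sullivan (1990), O'Sullivan (1990) and Ke and Wang (2004b) study such criteria by expanding them about a true function $g_0$. If $\Phi=\exp$ and $f_0^{(k)}$ has a zero, no continuous $g_0$ exists. This is exactly the case in which the constraint is active. Splines that impose the constraint directly keep the optimal rate (Mammen and Thomas-Agnan, 1999), and we ask whether the transformed splines do too.

The closest results known to us do not decide this. The oracle inequality of Nickl, van de Geer and Wang (2020) allows a truth outside the model, but it is an upper bound only. The two-sided bounds of Chatterjee (2014) and van de Geer and Wainwright (2017) rely on convexity and a fixed tuning parameter.

We show that the transformed splines lose a power of $n$, and we find that power. Put $q=m+k$ and $u_0=f_0^{(k)}$. In the cases below, the average squared error at the design points, *minimized over all $\lambda>0$ with knowledge of $f_0$*, has exact order

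$$n^{-2q/(2q+1+\kappa)}.\tag{4}$$

The classical rate corresponds to $\kappa=0$.

* For $\Phi=\exp$, suppose $u_0$ vanishes to order $a$ at one point or at the edge of a flat part, and is smooth elsewhere. Then $\kappa=(2m-1)/(2a+2k+1)$. At an isolated zero, no link satisfying Assumption A.2 improves the exponent (Theorem 3).
* For $\Phi(t)=t^2$ and the same functions, $\kappa=(2m-1-a)/(2a+2k+1)$, provided $a<2m-1$ and $a$ is not an even integer (Theorem 3).
* For $\Phi=\exp$, let $u_0\ge0$ range over a large Hölder ball of order $\beta$, subject to being bounded below on some interval. The worst case has $\kappa=\max\{m/(\beta+k),\,(2m-1)/(2k+3)\}$, which is always slower than the minimax rate. The upper bound assumes $\beta\le2$ or $m\ge k+2$, and this covers all $\beta\le m$ (Theorem 4).

The table gives the exponents for $\Phi=\exp$.

| Estimator | $u_0(x)=x$ | Worst case, $\beta=m$ | Minimax, $\beta=m$ |
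|---|---|---|---|
| positive, $m=1$ | 3/5 | 1/2 | 2/3 |
| positive, $m=2$ | 2/3 | 2/3 | 4/5 |
| monotone, $m=1$ (Ramsay) | 10/13 | 8/11 | 4/5 |
| monotone, $m=2$ | 15/19 | 18/23 | 6/7 |

The lower bounds apply to every rule for choosing $\lambda$. They rest on Theorem 2, which bounds the error of global minimizers from below without convexity, uniqueness or a linear approximation. Theorem 5 shows that a link depending on $n$ restores the minimax rate when $\beta=m$.

## 2 Some Assumptions

We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the averaged inner product and norm at the design points. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Assumption A.1 (True function)** For a fixed $A\ge1$, the function $u_0=f_0^{(k)}$ is continuous, $0\le u_0\le A$, and $u_0\ge1/A$ on an interval $I_0$ of length $1/A$. Otherwise $f_0$ may depend on $n$.

**Assumption A.2 (Link)** $\Phi$ is a $C^{\max(m,2)}$ bijection from $\mathbb R$ onto $(0,\infty)$ with $\Phi'>0$. With $\Psi=\Phi^{-1}$ and $\omega(t)=t\Psi'(t)$:

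(i) $\Phi'\le C(1+\Phi)$.

(ii) $|\Phi''|\le C(1+\Phi)$ on $\mathbb R$, and $\Phi'\ge c\,\Phi^k$ on $[0,\infty)$.

(iii) For some $\gamma$, $\omega(st)/\omega(t)\to s^{-\gamma}$ as $t\to0$, for every $s>0$. Moreover $|\Psi^{(j)}(t)|\le Ct^{-j}\omega(t)$ for $1\le j\le m$ and $0<t\le1$.

Since $\Psi(0+)=-\infty$, necessarily $\gamma\ge0$. Part (iii) permits power, exponential, Gaussian and doubly exponential left tails. We say that $\Phi$ is of *exponential type* if A.2 holds and $0<\omega(0+)<\infty$. Examples are $e^t$ and, when $k=0$, $\log(1+e^t)$.

We also treat the *square link* $\Phi(t)=t^2$, with $\Psi(t)=\sqrt t$ and $\omega(t)=\sqrt t/2$. In that case each $f$ is understood to come with its $g$.

Let $\mathcal F$ be the set of functions (2). The infimum of (3) need not be attained, so we call $f\in\mathcal F$ a *fit at $\lambda$* if $l_{n\lambda}(f)<\inf l_{n\lambda}+1/n$. Fits always exist, and every minimizer is a fit. Define

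$$R_n=\inf\{\|f-f_0\|_n^2:\ f\text{ is a fit at some }\lambda>0\},$$

$$B_n(\delta)=\inf\{J(f):\ f\in\mathcal F,\ \|f-f_0\|_n\le\delta\}.$$

The infimum of $l_{n\lambda}$ is continuous in $y$. Hence the data vectors for which a given $f$ is a fit at a given $\lambda$ form an open set, and the events below are measurable.

Two elementary inequalities are used repeatedly. First, let $f\in\mathcal F$ and $u=f^{(k)}$. Every interval $I\subset[0,1]$ of length at least $6/n$ contains a point $\xi$ with

$$|u(\xi)-u_0(\xi)|\le C|I|^{-k-1/2}\|(f-f_0)1_I\|_n.\tag{5}$$

To see this, choose the design point minimizing $|f-f_0|$ in each outer third of $I$, and apply the mean value theorem if $k=1$. Second, the Peano representation of divided differences gives, for $\xi_0<\dots<\xi_m$,

$$\int_{\xi_0}^{\xi_m}(g^{(m)})^2\ge c\,(\xi_m-\xi_0)\,\big([\xi_0,\dots,\xi_m]g\big)^2.\tag{6}$$

## 3 Stochastic Errors

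This section bounds $R_n$ from both sides in terms of $B_n$. Assumption A.1 holds throughout, and constants depend on $f_0$ only through $A$.

When $\|\epsilon\|_n\le2\sigma$, the choice $g=0$, $\mu=f_0(0)$ shows that $\inf l_{n\lambda}\le C$. So for a constant $C_*\ge1$, every fit satisfies

$$\|f-f_0\|_n\le C_*,\qquad\lambda J(f)\le C_*^2.\tag{7}$$

Under A.2(i), and also for the square link, Gronwall's inequality gives

$$|\Phi(s)-\Phi(t)|\le C|s-t|(1+\Phi(t)),\qquad|s-t|\le1.\tag{8}$$

We need three known facts. Entropy means the logarithm of the covering number.

* A ball of radius $M$ in $W_2^m$ has $\eta$-entropy at most $C(M/\eta)^{1/m}$ in the supremum norm (Birman and Solomjak, 1967).
* Functions with supremum norm and total variation at most $\rho$ have $\eta$-entropy at most $C\rho/\eta$ in $\|\cdot\|_n$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).
* The projection of a standard normal vector onto the nondecreasing cone of $\mathbb R^n$ has expected squared length $\sum_{i\le n}1/i$ (Amelunxen et al., 2014).

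**Lemma 1** *Let $\Phi$ satisfy A.2(i) or be the square link. There is an event $\mathcal E_n$ of probability at least $1-C/n$ on which $\|\epsilon\|_n\le2\sigma$ and*

$$|\langle\epsilon,f-f_0\rangle_n|\le C\delta\sqrt{D/n},\qquad D=\log n+(M/\delta)^{1/q},$$

*for all $\delta\in[n^{-1/2},C_*]$, all $M\ge1$, and all $f\in\mathcal F$ with $\|f-f_0\|_n\le\delta$ and $J(f)\le M^2$. If $k=1$, the bound also holds with $D=\log n+1/\delta$.*

[Proof] Fix $\delta$ and $M$, and let $0<\eta\le1$.

Let $k=0$. Write $g=P+r$, where $P$ is a polynomial of degree less than $m$ and $\|r\|_{W_2^m}\le CM$. Replace $r$ by an element $r_1$ of an $\eta$-net in the supremum norm. By (8) this moves $f$ by at most $C\eta$ in $\|\cdot\|_n$, and the new values at the design points are at most $C\sqrt n$.

For fixed $r_1$, the equations $\Phi(P(x_i)+r_1(x_i))=j\eta$, with $i\le n$ and $1\le j\le C\sqrt n/\eta$, define at most $Cn^{3/2}/\eta$ hyperplanes in the $m$-dimensional space of $P$. They cut it into at most $(Cn^{3/2}/\eta)^m$ faces. A face determines the values at the design points to within $\eta$. The class therefore has $\eta$-entropy at most

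$$C\{\log(n/\eta)+(M/\eta)^{1/q}\}.\tag{9}$$

Let $k=1$, and let $\bar f$ be $f$ truncated to $[f_0(0),f_0(1)]$. The function $f-\bar f$ is nondecreasing and has norm at most $\delta$. By the third fact it contributes at most $C\delta\sqrt{\log n/n}$ to the expected supremum. The functions $\bar f$ lie within $\delta$ of $f_0$ and have entropy at most $C/\eta$. This leads to the second value of $D$, and also to the first when $\delta$ exceeds a fixed constant.

For small $\delta$ we show that the functions $\bar f$ obey (9). Put $\rho=(M\eta^m)^{1/(m+1)}$. If $\rho>1$, the bound $C/\eta$ already implies (9). Suppose $\rho\le1$. By (5), $I_0$ contains $m$ points, a fixed distance apart, at which $\Phi(g)\in[1/(2A),2A]$. Hence $\|g\|_{W_2^m}\le CM$. Choose $g_1$ from a $\rho$-net of this ball.

The untruncated design points form a run $x_i,\dots,x_j$, for which there are $O(n^2)$ choices. On the run,

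$$\bar f(x)=\bar f(x_i)+\int_{x_i}^x\Phi(g_1)+V(x).$$

Since $\int_{x_i}^{x_j}\Phi(g)\le A$, inequality (8) bounds the variation of $V$ by $C\rho$. The entropy is thus at most $C\{\log(n/\eta)+(M/\rho)^{1/m}+\rho/\eta\}$, which is (9).

Dudley's entropy integral now gives the stated bounds for the expected supremum. By Gaussian concentration, the supremum exceeds its mean by more than $C\delta\sqrt{\log n/n}$ with probability at most $n^{-2}$. Take a union over dyadic $\delta$ and dyadic $M\le 2n^q$. For $M>n^q$ the Cauchy–Schwarz inequality suffices. ∎

For $\delta=\delta_n$, write

$$N=n\delta^2,\qquad M_\delta=\delta N^q.$$

If $M_\delta\ge1$, then $N\ge n^{1/(2q+1)}$. The upper bound follows by the usual basic inequality (van de Geer, 2000).

**Theorem 1** *Let $\Phi$ be as in Lemma 1. Suppose that $\delta\le1\le M_\delta$ and $B_n(\delta)<KM_\delta^2$ for a constant $K\ge1$. On $\mathcal E_n$, every fit at $\lambda=N^{-2q}$ satisfies $\|f-f_0\|_n\le C_K\delta$.*

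[Proof] Note that $\lambda M_\delta^2=\delta^2$. Choose $f^*$ with $\|f^*-f_0\|_n\le\delta$ and $J(f^*)\le KM_\delta^2$. Every fit obeys

$$\|f-f_0\|_n^2+\lambda J(f)\le\|f^*-f_0\|_n^2+\lambda J(f^*)+2\langle\epsilon,f-f^*\rangle_n+1/n.\tag{10}$$

Define $\tau\ge1$ by $\tau^2\delta^2=\max\{\delta^2,\|f-f_0\|_n^2,\lambda J(f)\}$. By (7), $\tau\delta\le C_*$. Apply Lemma 1 to $f$ at $(\tau\delta,\tau M_\delta)$, where $D=\log n+N\le CN$, and to $f^*$ at $(\delta,\sqrt KM_\delta)$. Then (10) gives $\tau^2\le C_K+C\tau$. ∎

The next theorem is the converse.

**Theorem 2** *Let $\Phi$ satisfy A.2 or be the square link. For each $L>1$ there is a constant $K_0$ with the following property. Suppose that $\delta N^k\to0$ and that, for all large $n$,*

$$M_\delta\ge1,\qquad B_n(\delta)\ge K_0M_\delta^2,\qquad B_n(\delta)\ge3B_n(L\delta).$$

*Then $P(R_n\ge\delta^2/4)\to1$.*

The idea is that an accurate fit forces $\lambda$ to be small, so the fit can be moved cheaply in many directions. Two data vectors that both have accurate fits must then nearly agree in those directions. Such data vectors fill a set of exponentially small probability.

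[Proof] Let $p=\lceil K_1N\rceil$, where the constant $K_1\ge1$ is chosen in Step 4. Put $\nu=\sqrt{p/n}$. Divide $I_0$ into cells $Q_1,\dots,Q_p$ of length $\ell=1/(Ap)$. Since $\delta\to0$, we have $n\ell\to\infty$.

Let $\Pi$ be the orthogonal projection onto the span of the indicators $1_{Q_j}$. Let $Z_j$ be the largest absolute partial sum of the errors in $Q_j$. Let $\mathcal E_n'$ be the part of $\mathcal E_n$ on which $\|\Pi\epsilon\|_n\le2\sigma\nu$ and, if $k=1$,

$$\frac pn\sum_jZ_j\le1.\tag{11}$$

By Doob's inequality the left side of (11) has mean $O(p\nu)=O(N\delta)$, which tends to zero when $k=1$. Thus $P(\mathcal E_n')\to1$.

*Step 1: very small $\lambda$.* Let $\pi$ be the projection of $y$ onto the cone of nonnegative ($k=0$) or nondecreasing ($k=1$) vectors. For every $f\in\mathcal F$,

$$\|y-f\|_n^2\ge\|y-\pi\|_n^2+\|f-\pi\|_n^2.$$

Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$.

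If $k=0$, take $g(x)=\sum_i\Psi(\pi_i+n^{-3})\psi(nx-i+1/2)$. If $k=1$, take $g(x)=\Psi(n^{-3})+\sum_ic_i\psi(nx-i)$, choose $c_i\ge0$ so that $\int_{x_i}^{x_{i+1}}\Phi(g)=\pi_{i+1}-\pi_i+n^{-4}$, and choose $\mu$ to match $\pi_1$.

On $\mathcal E_n$ the values or increments being matched are $O(\sqrt n)$. Also $|\Psi|$ grows at most polynomially at $0$ and at $\infty$. We thus obtain $f^\circ\in\mathcal F$ within $n^{-3}$ of $\pi$, with $J(f^\circ)\le n^{C_1}$ for a constant $C_1$.

Put $\lambda_0=n^{-C_1-2}$. Comparison with $f^\circ$ shows that every fit at any $\lambda\le\lambda_0$ has $\|f-\pi\|_n^2\le2/n$. All these fits lie within $3n^{-1/2}=o(\delta)$ of one another.

Call $(y,\lambda,f)$ *accurate* if $y\in\mathcal E_n'$, $\lambda\ge\lambda_0$, $f$ is a fit at $\lambda$, and $\|f-f_0\|_n<\delta$. It suffices to show that an accurate triple exists with probability tending to zero.

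*Step 2: an accurate fit has small $\lambda$.* Let $(y,\lambda,f)$ be accurate and put $M^2=J(f)$. Then $M^2\ge B_n(\delta)\ge K_0M_\delta^2$. There is $f^*$ with $\|f^*-f_0\|_n\le L\delta$ and $J(f^*)\le M^2/2$. Taking $K_0\ge1$, inequality (10) and Lemma 1 give

$$\lambda M^2\le C_L\delta^2(M/M_\delta)^{1/(2q)},\qquad\text{so}\qquad\lambda\le C_LK_0^{-3/4}N^{-2q}.$$

If $k=1$, the second value of $D$ also gives $\lambda M^2\le C_L(\delta^2+\sqrt{\delta/n})$. This is $o(N^{-2})$ because $\delta N\to0$. Choose $K_0$ large in terms of $L$ and $K_1$. Using (7) when $k=0$, we get for large $n$

$$\lambda p^{2q}\le1,\qquad\lambda M^2p^{2k}\le C_*^2.\tag{12}$$

From here on, $c$ and $C$ do not depend on $L$, $K_0$ or $K_1$. Those constants affect only how large $n$ must be.

*Step 3: moving an accurate fit.* Put $t=\sqrt{\delta\nu}$ and $\theta=tp^k$, so that $\theta\to0$. We claim that all but $o(p)$ cells can be declared *good*, in such a way that the following holds. For any signs $s_j$ there are $f_\pm\in\mathcal F$ such that $\Delta_\pm=f_\pm-f$ vanish outside the good cells, and

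$$s_j\langle\Delta_+,1_{Q_j}\rangle_n\ge ct/p\quad\text{for good }j,\tag{13}$$

$$l_{n\lambda}(f_+)+l_{n\lambda}(f_-)-2l_{n\lambda}(f)\le Ct^2.\tag{14}$$

The least squares part of the left side of (14) equals

$$\|\Delta_+\|_n^2+\|\Delta_-\|_n^2-2\langle y-f,\Delta_++\Delta_-\rangle_n.\tag{15}$$

Assume A.2 first. We keep $\mu$ and replace $g$ by $g+v_\pm$.

Let $k=0$. Call $Q_j$ good if $\|(f-f_0)1_{Q_j}\|_n^2\le\varepsilon_0\ell$, for a small constant $\varepsilon_0$. At most $C\delta^2p=o(p)$ cells are not good. Let $\psi_j$ be $\psi$ rescaled to $Q_j$, and take $v_\pm=\pm t\sum_{j\text{ good}}s_j\psi_j$.

In the middle third of a good cell, at least $n\ell/6$ design points have $f\ge1/(2A)$. At these points $s_j\Delta_+\ge ct$ by A.2(ii), and $s_j\Delta_+\ge0$ on the whole cell. This gives (13). Moreover $|\Delta_\pm|\le Ct(1+f)$ and $|\Delta_++\Delta_-|\le Ct^2(1+f)$, so (15) is at most $Ct^2$.

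Let $k=1$. Call $Q_j$ good if $|f-f_0|\le\varepsilon_0\ell$ on its middle three fifths. Since $f$ is monotone and $f_0$ is Lipschitz, any other cell contributes at least $c\ell^3$ to $\|f-f_0\|_n^2$. There are at most $C\delta^2p^3=o(p)$ such cells.

Let $\psi_{j1}$ and $\psi_{j2}$ be $\psi$ rescaled to the second and fourth fifths of a good cell. Define

$$a_{ji}(z)=\ell^{-1}\int\{\Phi(g+z\psi_{ji})-\Phi(g)\},\qquad|z|\le1,\quad i=1,2.$$

The mean of $\Phi(g)$ is at most $C$ over each of these fifths, and at least $3/(4A)$ over its middle third. By A.2(i) and (ii), $\Phi'(s+z)\ge c\{\Phi(s)-1/(2A)\}$ for all $s$ and all $|z|\le1$. Therefore $c\le a_{ji}'\le C$ and $|a_{ji}''|\le C$. Since $t/\ell\to0$, we may set

$$v_\pm=\sum_{j\text{ good}}\big\{a_{j1}^{-1}(\pm s_jt/\ell)\,\psi_{j1}+a_{j2}^{-1}(\mp s_jt/\ell)\,\psi_{j2}\big\}.$$

On a good cell, $\Delta_\pm$ moves monotonically from $0$ to $\pm s_jt$, stays there on the middle fifth, and returns monotonically to $0$. This gives (13) and $|\Delta_\pm|\le t$.

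The coefficients of $v_\pm$ are $O(\theta)$, and those of $v_++v_-$ are $O(\theta^2)$. By Taylor's formula, $\Delta_++\Delta_-$ has variation at most $C\ell\theta^2\le Ct^2p$ on each cell, and it vanishes at the ends of the cell. Summation by parts and (11) give

$$|\langle y-f,\Delta_++\Delta_-\rangle_n|\le Ct^2p\Big(\delta+\frac1n\sum_jZ_j\Big)\le Ct^2.$$

So (15) is again at most $Ct^2$.

For both values of $k$ and $0\le i\le m$,

$$\|v_\pm^{(i)}\|_\infty\le C\theta p^i,\qquad\|(v_++v_-)^{(i)}\|_\infty\le C\theta^2p^i.\tag{16}$$

Expanding the squares and using (12), we find

$$\lambda\{J(f_+)+J(f_-)-2J(f)\}\le C\lambda\theta^2(p^m+M)^2\le Ct^2.\tag{17}$$

This proves (14) under A.2.

For the square link, replace $g$ by $ge^{v_\pm/2}$. This multiplies $u=g^2$ by $e^{v_\pm}$. The construction above for $\Phi=\exp$ used $g$ only through $u\ge0$, so it yields (13), (16) and the bound on (15).

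It remains to check (17). The functions $w_\pm=e^{v_\pm/2}-1$ also satisfy (16). Each good cell $Q$ contains $m$ points, $c\ell$ apart, at which $g^2\le C$. Hence

$$\|g^{(i)}\|_{L_2(Q)}\le C\ell^{-i}\big(\ell^{1/2}+\ell^m\|g^{(m)}\|_{L_2(Q)}\big),\qquad 0\le i\le m.$$

By Leibniz's rule and summation over cells, the $m$th derivatives of $gw_\pm$ and of $g(w_++w_-)$ have $L_2$ norms at most $C\theta(p^m+M)$ and $C\theta^2(p^m+M)$ respectively. This gives (17), and the claim is proved.

*Step 4: volume.* Partition $[\lambda_0,1]$ into $O(n\log n)$ intervals whose endpoints have ratio at most $1+1/n$. Fix one interval, and fix the value of $\epsilon-\Pi\epsilon$. Let $(y,\lambda,f)$ and $(\tilde y,\tilde\lambda,\tilde f)$ be accurate triples consistent with these choices. Then

$$z=\tilde y-y=\sum_jz_j1_{Q_j},\qquad\|z\|_n\le4\sigma\nu.$$

Apply Step 3 to the first triple, with $s_j$ the sign of $z_j$. Write $l$ and $\tilde l$ for the two criteria. By (14), and because $\tilde f$ is a fit,

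$$l(f_+)\le\inf l+Ct^2+2/n\le l(\tilde f)+Ct^2+2/n,\qquad\tilde l(\tilde f)\le\tilde l(f_+)+1/n.$$

Add these inequalities. Both $\lambda J(f_+)$ and $\tilde\lambda J(\tilde f)$ are bounded, so the penalties cancel up to $C/n$. Since $1/n\le t^2$, we obtain $\langle z,f_+-\tilde f\rangle_n\le Ct^2$. Since $\|f-\tilde f\|_n\le2\delta$ and $\delta\nu=t^2$, it follows that $\langle z,\Delta_+\rangle_n\le Ct^2$.

By (13), $p^{-1}\sum_{j\text{ good}}|z_j|\le Ct\le CK_1^{-1/4}\nu$. The other $o(p)$ cells add $o(\nu)$ by the Cauchy–Schwarz inequality. Hence

$$\sum_j|z_j|\le CK_1^{-1/4}\nu p.$$

So the vectors of cell means that admit an accurate triple lie in one $\ell_1$ ball of this radius. An $\ell_1$ ball of radius $r$ in $\mathbb R^p$ has volume $(2r)^p/p!\le(2er/p)^p$.

The cell means of $\epsilon$ are independent of $\epsilon-\Pi\epsilon$, and their joint density is at most $(C/\nu)^p$. The conditional probability of the ball is therefore at most $(CK_1^{-1/4})^p$. Choose $K_1$ to make this at most $2^{-p}$. Summing over the intervals of $\lambda$ gives $O(2^{-p}n\log n)$, which tends to zero. ∎

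## 4 Systematic Errors

We now evaluate $B_n(\delta)$. In this section $\delta\to0$ and $n\delta^2\to\infty$. The bounds hold for large $n$, with constants that do not depend on the sequence $\delta$.

By the chain rule and A.2(iii), or directly for the square link,

$$0<u\le C,\quad|u^{(j)}|\le C\rho^{-j}u\ \ (1\le j\le m)\quad\Longrightarrow\quad|(\Psi\circ u)^{(m)}|\le C\rho^{-m}\omega(u),\tag{18}$$

where $\rho$ is any positive function.

Fix $a>0$ and a positive $w\in C^m[0,1]$. We consider an isolated zero and the edge of a flat part:

$$u_0(x)=w(x)|x-x_0|^a,\qquad0\le x_0\le1,\tag{19}$$

$$u_0(x)=w(x)(x-x_0)_+^a,\qquad0<x_0<1.\tag{20}$$

Both satisfy A.1 for some $A$.

**Lemma 2** *Put $h=\delta^{2/(2a+2k+1)}$. Then $B_n(\delta)\asymp h^{1-2m}\omega(h^a)^2$ in each of the following cases:*

*(a) $\Phi$ is of exponential type, and (19) or (20) holds;*

*(b) $\Phi$ is the square link, (19) or (20) holds, $a<2m-1$, and $a$ is not an even integer;*

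*(c) $\Phi$ satisfies A.2, and (19) holds.*

[Proof] Note that $nh\to\infty$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. With $s=(x-x_0)/h$, set

$$u(x)=(1-\chi(s))\,u_0(x)+c_hh^a(1+s^2)^{-2},$$

where $c_h\asymp1$ is chosen so that $\int_0^1u=\int_0^1u_0$. The corresponding $f$, with $\mu=f_0(0)$, satisfies $|f-f_0|\le Ch^{a+k}(1+|s|)^{-3}$. Hence $\|f-f_0\|_n\le C\delta$.

The hypothesis of (18) holds with $\rho=h+|x-x_0|$. We have $u\le C\rho^a$, and $u\asymp\rho^a$ under (19). So $\omega(u)\le C\omega(\rho^a)$ in all three cases. The function $r^{-2m}\omega(r^a)^2$ is regularly varying at $0$ with index less than $-1$. Karamata's theorem (Bingham, Goldie and Teugels, 1987) gives

$$J(f)\le C\int_h^2r^{-2m}\omega(r^a)^2\,dr\le Ch^{1-2m}\omega(h^a)^2.$$

Replacing $h$ by a small multiple of $h$ proves the upper bound.

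For the lower bound, let $\|f-f_0\|_n\le\delta$ and $u=f^{(k)}$. Assume $x_0<1$, the case $x_0=1$ being symmetric. Put $H=L_1h$ and $t=w(x_0)H^a$. By (5), each interval $x_0+H[j,j+\varepsilon]$, $j=1,\dots,2m$, contains a point $\xi_j$ with

$$|u(\xi_j)-u_0(\xi_j)|\le C\varepsilon^{-k-1/2}L_1^{-a-k-1/2}H^a.$$

Take $\varepsilon$ small and then $L_1$ large. For large $n$, the numbers $(\xi_j-x_0)/H$ and $u(\xi_j)/t$ are then as close as we wish to $j$ and $j^a$.

Under A.2, the uniform convergence theorem for regular variation gives, locally uniformly in $s>0$,

$$\frac{\Psi(st)-\Psi(t)}{\omega(t)}\longrightarrow G(s)=\int_1^sr^{-1-\gamma}\,dr.$$

The $m$th derivative of $s\mapsto G(s^a)$ never vanishes, so its divided difference at $1,\dots,m+1$ is nonzero. Hence $|[\xi_1,\dots,\xi_{m+1}]g|\ge cH^{-m}\omega(t)$, and (6) gives the lower bound.

For the square link, $g(\xi_j)/\sqrt t$ is close to $\pm j^{a/2}$. If $P$ is a polynomial of degree less than $m$, then $P(s)^2-s^a$ is a nonzero combination of at most $2m$ powers. By Descartes' rule it has fewer than $2m$ positive zeros. So for each of the finitely many sign patterns, some $m$th difference of the sequence $\pm j^{a/2}$ is nonzero. Again (6) applies. ∎

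Let $\mathcal C(\beta,A)$ be the set of $f_0$ that satisfy A.1 and $\|u_0\|_{C^\beta}\le A$. This norm bounds the derivatives of order less than $\beta$ and the Hölder constant of the last of them, whose exponent lies in $(0,1]$.

**Lemma 3** *Let $\Phi$ be of exponential type and $0<\beta\le2$. Uniformly over $\mathcal C(\beta,A)$,*

$$B_n(\delta)\le C\big\{\delta^{-2m/(\beta+k)}+\delta^{-2(2m-1)/(2k+3)}\big\}.$$

The proof uses the fact that a smooth nonnegative function has small slope where it is small (Glaeser, 1963; see also Ray and Schmidt-Hieber, 2017). This fails at the ends of the interval, which is the source of the second term.

[Proof] Put

$$h=\delta^{1/(\beta+k)},\qquad b=\min\{h,\delta^{2/(2k+3)}\},\qquad\rho(x)=\min\{h,\ b+x,\ b+1-x\}.$$

Extend $u_0$ to $\mathbb R$, by constants if $\beta\le1$ and by its tangent lines otherwise. Convolve it with a smooth, symmetric, compactly supported probability kernel at scale $h$. The result $u_1$ satisfies $|u_1-u_0|\le C_2h^\beta$, and $|u_1^{(j)}|\le Ch^{\beta-j}$ for integers $j\ge\beta$. If $\beta>1$, also $|u_1'-u_0'|\le Ch^{\beta-1}$.

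*The ends.* We construct a correction $\zeta$, which is zero if $\beta\le1$. Let $\beta>1$. Whenever $x\pm h\in[0,1]$, nonnegativity gives $0\le u_0(x)\pm hu_0'(x)+Ah^\beta$. Hence

$$|u_0'|\le C(u_0+h^\beta)/h\tag{21}$$

on $[h,1-h]$. Put $s=u_0'(0)$. If $s\le2Ah^{\beta-1}$, then (21) holds on $[0,h]$ as well, and we set $\zeta=0$ there.

Otherwise $s/2\le u_0'\le2s$ on $[0,h]$. In this case set $\zeta(x)=sb\,\phi(x/b)$ on $[0,h]$. Here $\phi$ is a fixed smooth function on $[0,\infty)$ that vanishes on $[1,\infty)$ and has $\phi(0)>0$, $\int\phi=0$ and $\phi(r)\ge-r/4$. On $[0,h]$ we then have

$$u_0+\zeta\ge cs(b+x).\tag{22}$$

Treat the right end symmetrically, and set $\zeta=0$ elsewhere.

Let $u^\sharp=u_0+\zeta$ and $U=u_1+\zeta$. Then $u^\sharp\ge u_0/2$ and $|U-u^\sharp|\le C_2h^\beta$. The bounds on $u_1$, together with (21) and (22), give

$$|U^{(j)}|\le C\rho^{-j}(u^\sharp+h^\beta),\qquad1\le j\le m.\tag{23}$$

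*Small values.* Take a smooth $F$ with $(r-C_2-2)_+\le F(r)\le(r-C_2-1)_+$ and $F(r)=r-C_2-2$ for $r\ge C_2+3$. On $[0,1]$ define

$$\underline u=h^\beta F(U/h^\beta),\qquad e=u^\sharp-\underline u.$$

Then $\min\{u^\sharp,h^\beta\}\le e\le Ch^\beta$. Extend $e$ by zero, put $\varphi_h(x)=(\pi h)^{-1}\operatorname{sech}(x/h)$, and set

$$u=\underline u+\varphi_h*e>0.$$

We check the hypothesis of (18). Since $|\varphi_h^{(j)}|\le Ch^{-j}\varphi_h$ and $e\ge0$, we have $|(\varphi_h*e)^{(j)}|\le C\rho^{-j}u$. Since $F''$ has compact support, (23) gives $|\underline u^{(j)}|\le C\rho^{-j}(u^\sharp+h^\beta)$. Also $u^\sharp\le\underline u+Ch^\beta$. It therefore suffices to show that $\varphi_h*e\ge ch^\beta$ at each point $x$ of the support of $\underline u$.

If $x$ lies in a corrected end interval, then $u^\sharp\ge ch^\beta$ on the inner half of that interval by (22). Otherwise $u_0(x)=u^\sharp(x)\ge h^\beta$. The Hölder condition, with (21) when $\beta>1$, then gives $u_0\ge h^\beta/2$ within distance $ch$ of $x$. In both cases $e\ge ch^\beta$ on an interval of length $ch$ within distance $h$ of $x$, as required.

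Since $\omega$ is bounded on bounded sets, (18) gives $J(f)\le C\int\rho^{-2m}\le C(h^{-2m}+b^{1-2m})$ for the function $f$ with $f^{(k)}=u$ and $\mu=f_0(0)$.

*The error.* We have $u-u_0=\zeta+(\varphi_h*e-e)$. The second term is $O(h^\beta)$, and its integral over any interval is $O(h^{\beta+1})$. At each end, $\zeta$ is $O(b)$, is supported on an interval of length $b\ge1/n$, and has integral zero. Thus

$$\|f-f_0\|_n\le C(h^{\beta+k}+b^{k+3/2})\le C\delta.$$

Replacing $\delta$ by $\delta/C$ finishes the proof. ∎

## 5 Convergence Rates

For $\kappa\ge0$ put

$$r_n=n^{-q/(2q+1+\kappa)},\qquad\lambda_n=(nr_n^2)^{-2q}.$$

Thus $r_n^2$ is the rate (4). Direct substitution gives

$$\delta=sr_n\quad\Longrightarrow\quad M_\delta=s^{2q+1+\kappa}\delta^{-\kappa}.\tag{24}$$

For $\delta\le r_n$, the condition $\delta N^k\to0$ is automatic when $k=0$. When $k=1$ it holds if $\kappa<m$, which is true of every $\kappa$ below.

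**Theorem 3** *Let $u_0$ be given by (19) or (20).*

*(a) Let $\Phi$ be of exponential type, and let $\kappa=(2m-1)/(2a+2k+1)$. With probability tending to one, $cr_n^2\le R_n\le Cr_n^2$, and every fit at $\lambda_n$ satisfies the upper bound.*

*(b) Let $\Phi$ be the square link, with $a<2m-1$ and $a$ not an even integer. The same conclusions hold with $\kappa=(2m-1-a)/(2a+2k+1)$.*

*(c) Let $\Phi$ be any link satisfying A.2, let (19) hold, and let $\kappa$ be as in (a). For every $\varepsilon>0$, $P(R_n\ge n^{-\varepsilon}r_n^2)\to1$.*

[Proof] In (a) and (b), Lemma 2 gives $B_n(\delta)\asymp\delta^{-2\kappa}$ with $\kappa>0$. Theorem 1 with $\delta=r_n$ gives the upper bound. For the lower bound, fix $L$ so large that $B_n(\delta)\ge3B_n(L\delta)$. Take $\delta=sr_n$ with a small constant $s$. By (24), $M_\delta\to\infty$ and $B_n(\delta)\ge K_0M_\delta^2$, so Theorem 2 applies.

In (c), Lemma 2 shows that $B_n(\delta)$ is comparable to a regularly varying function of $\delta$ with index at most $-2\kappa$. So $B_n(\delta)\ge3B_n(L\delta)$ for a large fixed $L$, and $B_n(\delta)\ge\delta^{-2\kappa+o(1)}$. We may assume that $\varepsilon$ is small. Take $\delta=2n^{-\varepsilon/2}r_n$. By (24), $M_\delta\to\infty$ and $B_n(\delta)/M_\delta^2\to\infty$. Theorem 2 applies again. ∎

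For $\Phi=\exp$, the positive spline therefore estimates $f_0(x)=x$ at the rate $n^{-3m/(4m+1)}$. The monotone spline estimates $f_0(x)=x^2$ at the rate $n^{-5(m+1)/(6m+7)}$. However large $m$ is, these exponents stay below $3/4$ and $5/6$.

**Theorem 4** *Let $\Phi$ be of exponential type, let $\beta>0$, and let $A$ be sufficiently large in terms of $m$ and $\beta$. Put*

$$\kappa=\max\Big\{\frac m{\beta+k},\ \frac{2m-1}{2k+3}\Big\}.$$

*(a) There is a sequence $f_0=f_{0n}\in\mathcal C(\beta,A)$ for which $P(R_n\ge cr_n^2)\to1$.*

*(b) Suppose that $\beta\le2$ or $m\ge k+2$. For large $n$ and every $f_0\in\mathcal C(\beta,A)$, with probability at least $1-C/n$, every fit at $\lambda_n$ satisfies $\|f-f_0\|_n^2\le Cr_n^2$. The constants are uniform over the class.*

[Proof] For $\beta\le2$, part (b) follows from Lemma 3 and Theorem 1. If $\beta>2$ and $m\ge k+2$, then $m/(2+k)\le(2m-1)/(2k+3)$. So $\kappa$ has the same value as at $\beta=2$, and (b) follows by inclusion of the classes.

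If the second term determines $\kappa$, part (a) is Theorem 3(a) with $u_0(x)=x$. Otherwise let $\delta=sr_n$, define $h$ by $\delta=c_1h^{\beta+k}$ with a small constant $c_1$, and take

$$u_0(x)=(x-1/2)_+^{d}+h^\beta\{2+\sin(x/h)\},\qquad d=m+\lceil\beta\rceil.$$

Then $f_0\in\mathcal C(\beta,A)$ and $nh\to\infty$.

Dropping the sine term changes $f_0$ by at most $2h^{\beta+k}$. The resulting $u$ satisfies the hypothesis of (18) with $\rho=h^{\beta/d}$. With $L=2/c_1$, this gives $B_n(L\delta)\le Ch^{-2m\beta/d}=o(h^{-2m})$.

Now let $\|f-f_0\|_n\le\delta$. Divide $[0,1/2]$, apart from a remainder, into blocks of length $(m+1)\pi h$. At least half of the blocks contribute at most $C\delta^2h$ each to $\|f-f_0\|_n^2$.

In such a block, apply (5) to the $m+1$ intervals on which $|\sin(x/h)|\ge3/4$. If $c_1$ is small, we obtain $m+1$ points at which $f^{(k)}$ is alternately at least $5h^\beta/2$ and at most $3h^\beta/2$. The weights of a divided difference alternate in sign and sum to zero. So the divided difference of $g$ at these points has absolute value at least

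$$ch^{-m}\{\Psi(5h^\beta/2)-\Psi(3h^\beta/2)\}\ge ch^{-m}.$$

Summing (6) over these blocks gives $B_n(\delta)\ge ch^{-2m}\ge c\delta^{-2\kappa}$, with $c$ independent of $s$. For small $s$, (24) and Theorem 2 give (a). ∎

The minimax rate over $\mathcal C(\beta,A)$ is the usual $n^{-2(\beta+k)/(2\beta+2k+1)}$ (Stone, 1982; Tsybakov, 2009). The rate (4) has this form with $\beta+k$ replaced by $q/(1+\kappa)$. Since $\kappa(\beta+k)\ge m$, we have $q/(1+\kappa)<\beta+k$. Thus no fixed penalty order and no rule for choosing $\lambda$ makes a link of exponential type minimax on this class.

The loss can be avoided by letting the link approach the positive part function as $n$ grows.

**Theorem 5** *Let $\Phi(t)=n^{-1}\log(1+e^{nt})$ and $\lambda=n^{-2q/(2q+1)}$. For large $n$, uniformly over $f_0\in\mathcal C(m,A)$, with probability at least $1-C/n$, every fit at $\lambda$ satisfies $\|f-f_0\|_n^2\le Cn^{-2q/(2q+1)}$.*

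[Proof] The constants in (7), Lemma 1 and Theorem 1 depend on $\Phi$ only through $\Phi(0)$, the constant in A.2(i), and a bound for $|\Psi|$ on $[1/(2A),2A]$. Here all three are bounded uniformly in $n$.

Take $\delta=n^{-q/(2q+1)}$, so that $M_\delta=1$. The choice $g=u_0$ gives $0\le\Phi(g)-u_0\le1/n$ and $J(f)\le A^2$. Hence $B_n(\delta)\le A^2$, and Theorem 1 applies. ∎

This estimator still comes from an unconstrained criterion of the form (3), and it is still strictly positive or strictly increasing.

## References

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224-294.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[3] Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2**, 295-317.

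[4] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340-2381.

[5] Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18**, 1676-1695.

[6] Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13**, 203-210.

[7] Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255-277.

[8] Ke, C. and Wang, Y. (2004a). Smoothing spline nonlinear nonparametric regression models. *J. Amer. Statist. Assoc.* **99**, 1166-1175.

[9] Ke, C. and Wang, Y. (2004b). Existence and uniqueness of penalized least square estimation for smoothing spline nonlinear nonparametric regression models. Supplement, March 10, 2004.

[10] Mammen, E. and Thomas-Agnan, C. (1999). Smoothing splines and shape restrictions. *Scand. J. Statist.* **26**, 239-252.

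[11] Nickl, R., van de Geer, S. and Wang, S. (2020). Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.* **8**, 374-413.

[12] O'Sullivan, F. (1990). Convergence characteristics of methods of regularization estimators for nonlinear operator equations. *SIAM J. Numer. Anal.* **27**, 1635-1649.

[13] Ramsay, J. O. (1998). Estimating smooth monotone functions. *J. Roy. Statist. Soc. B* **60**, 365-375.

[14] Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* **196**, 2091-2103.

[15] Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10**, 795-810.

[16] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

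[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer: New York.

[18] van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

[19] van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhya A* **79**, 159-200.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer: New York.
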